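# Constant-Factor Contiguous Districting on Weighted Rectangular Grids, Balanced to Within One Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

Districting asks for a partition of a vertex-weighted graph into $k$ connected parts, with weights in a prescribed interval $[L,U]$, that cuts as few edges as possible. Hettle, Zhu, Gupta and Xie gave a 15.25-approximation for rectangular grids with uniform weights, under conditions on the grid and part sizes. We remove the assumption of uniform weights. For every rectangular grid with nonnegative weights, and all $k,L,U$ for which a solution exists, we find in polynomial time exactly $k$ connected parts whose cut is within a (large) absolute constant factor of the optimum. The weight of each part misses $[L,U]$ by strictly less than the largest vertex weight. Unless P = NP, this tolerance cannot be divided by three. For uniform weights, we also lower the factor from 15.25 to 2, with no size conditions.

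## 1 Introduction

A city that draws police beats, fire territories or voting districts is partitioning a weighted graph. The vertices are the cells of a grid laid over the map, and the weight of a cell is its workload or population. A partition is usually judged on three counts:

(i) *Contiguity:* each part should be connected.

(ii) *Balance:* the parts should carry nearly the same weight.

(iii) *Compactness:* few edges should join different parts.

Hettle, Zhu, Gupta and Xie [13] showed that striping achieves all three on rectangular grids, provided that all cells have the same weight. Real workloads are far from uniform, and for these their dynamic program finds the best partition along a given Hamiltonian path. It has no guarantee against the true optimum. We obtain such a guarantee for arbitrary weights, at the price of an imbalance smaller than the weight of the heaviest cell.

### 1.1 Problem Formulation

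Let $G=(V,E)$ be the grid graph with $m$ rows and $n\ge m$ columns. We call its $N=mn$ vertices *cells*. The weights $w(v)$ are nonnegative rationals with maximum $w_{\max}>0$. Given $k$ and $0\le L\le U$, we seek a partition into nonempty parts $V_1,\dots,V_k$:

$$
\begin{aligned}
\text{(Partition):}\quad \text{minimize}\quad &\tfrac12\textstyle\sum_i\delta(V_i) &&\text{(compactness)}\\
\text{subject to}\quad &G[V_i]\text{ is connected for all } i, &&\text{(contiguity)}\\
&L\le w(V_i)\le U\text{ for all } i. &&\text{(balance)}
\end{aligned}
$$

Here $\delta(V_i)$ counts the edges leaving $V_i$, so the objective is the number of cut edges. Its minimum is $\mathrm{OPT}$. With $A=w(V)/k$, the choice $L=(1-\varepsilon)A$, $U=(1+\varepsilon)A$ gives the balance condition of [13], and $L=0$ gives its one-sided version. We write $\{x\}$ for the fractional part of $x$.

### 1.2 Contributions

(i) Our main result, Theorem 2, covers every feasible instance on a rectangular grid. In polynomial time we find $k$ connected parts with $L-w_{\max}<w(V_i)<U+w_{\max}$ and at most $C\cdot\mathrm{OPT}$ cut edges. The constant $C$ is independent of the grid, the weights, $k$, $L$ and $U$. For weights in $\{0,1\}$ and integers $L,U$, the balance constraint is met exactly. Thus, apart from the value of the constant, this extends the constant-factor guarantee of [13, Theorem 1] from uniform to arbitrary weights.

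(ii) For uniform weights, a linear-time striping rule achieves factor 2 for all $m,n,k$ (Theorem 1). The factor 15.25 of [13] requires $a=\lfloor\sqrt{N/k}\rfloor\ge3$ and $m\ge3a$.

(iii) The guarantee in (i) carries over to $m\times n$ hexagonal grids. Its additive tolerance is optimal up to a factor of three unless P = NP (Section 3.3).

Section 2 reviews earlier work. Section 3 presents and analyzes the algorithms, with three proofs deferred to Appendix A.

## 2 Related Work

Striping is due to Christou and Meyer [6], whose parts need not be connected. The closest work to ours is [13], which made striping contiguous. That paper also bounds the total perimeter of the parts, an objective we do not treat.

| Work | Setting | Balance | Compactness | Contiguous |
|---|---|---|---|---|
| [14] | General graphs | At most $2A$ | $O(\sqrt{\log N\log k})$ | No |
| [10] | Weighted planar, $k=2$ | Approximate | $1+\varepsilon$ | No |
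| [7] | Weighted planar; time exponential in $k$ and branchwidth | As prescribed | Optimal | Yes |
| [13, Thm. 1] | Uniform grid, size conditions | Exact | $15.25$ | Yes |
| [13, Thm. 3] | Weighted, along a given path | As prescribed | No ratio | Yes |
| **Theorem 1** | Uniform rectangular grid | Exact | $2$ | Yes |
| **Theorem 2** | Weighted rectangular grid | Error $<w_{\max}$ | $O(1)$ | Yes |

Other results drop one of the three criteria or change the objective. Steurer [17] balances weights to within one vertex and gives worst-case boundary bounds, without contiguity. Borndörfer et al. [3] find balanced connected partitions without minimizing the cut. Chen et al. [5] pack districts of bounded radius that need not cover the graph. For grid graphs of irregular shape, Feldmann [9] proved strong inapproximability of balanced partitioning without contiguity. We know of no earlier constant-factor guarantee for contiguous districting with arbitrary weights and arbitrary $k$.

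We borrow several tools. The shifted quadtree and its patching argument come from Arora [1] and Mitchell [15]. Asking that each component of a network hold a whole number of parts follows Goemans and Williamson [12]. Hamiltonian cycles around spanning trees of $2\times2$ blocks appear in [8, 11]. Our last step is the rounding of Shmoys and Tardos [16], in the two-sided form of Budish et al. [4]. The lower bound for uniform weights counts rows and columns as in [18].

## 3 Combinatorial Striping Algorithms

### 3.1 Striping for Uniform Weights

Let $w\equiv1$, $s=\sqrt{N/k}$ and $x=m/s$. If $x\le(3m-1)/(m+1)$, treat the grid as one strip. Otherwise use horizontal strips whose height is an odd integer nearest to $s$, allowing the last strip to have fewer rows.

Snake through each strip column by column, starting at a top corner. If $n$ is even and another strip follows, snake through the last two columns row by row instead. Each strip but the last then ends at the opposite bottom corner, so the strips join into a Hamiltonian path. Split this path into $k$ intervals of $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$ cells.

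**Theorem 1.** *Let $w\equiv1$, $1\le k\le N$, $L=\lfloor N/k\rfloor$ and $U=\lceil N/k\rceil$. The rule above returns a feasible partition with at most $2\,\mathrm{OPT}$ cut edges. If $m\ge3s$, the ratio is also at most $(1+1/s)/(1-s/m)$.*

The proof is in Appendix A.

### 3.2 Nested Striping for General Weights

With general weights, an optimal partition may contain clusters of small districts enclosed by larger districts, to any depth. We first compute a *plan*, which records where districts are needed and at what scale. We then build Hamiltonian paths in which each enclosed cluster is an interval that the surrounding district can bypass.

> **Algorithm 1: Nested Striping**
>
> **Input:** a feasible instance of (Partition).
>
> **Output:** $k$ connected parts.
>
> **Step 1.** Compute a plan of minimum cost.
>
> **Step 2.** Enclose its features in separated rectangles, the islands.
>
> **Step 3.** Build a striping path in each island.
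>
> **Step 4.** Color the cells fractionally along these paths.
>
> **Step 5.** Round the coloring.

We may assume $N\ge2$ and $U\le w(V)\le Nw_{\max}$. Steps 2–4 are described for $m\ge3$. The case $m\le2$ is handled in the proof of Theorem 2.

**Step 1: Plans.** Let $M=4N^5$. A *share vector* is a map $\nu:V\to\{1/M,2/M,\dots,1\}$ with $\nu(V)=k$ and

$$L\,(\nu(v)-N/M)\le w(v)\le U\,(\nu(v)+N/M)\qquad\text{for all } v. \tag{1}$$

Think of $\nu(v)$ as the fraction of a district that $v$ makes up. We will give every district share exactly 1, whatever $L$ and $U$ are.

Let $S$ and $D$ be the least powers of two with $S\ge m$ and $D\ge n$. Given a *shift* $\sigma\in\{0,\dots,D-1\}$, number the rows and columns starting from $\sigma$. A *box* $Q$ is a nonempty intersection of the grid with a dyadic subsquare of $[0,2D)^2$. Its *size* $s(Q)\ge1$ is the side of that square, and boxes of different sizes count as distinct. The boxes form a quadtree. The *anchor* of a box is its top left cell.

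View each share as consisting of *grains* of value $1/M$. A *plan* consists of a shift, a share vector, a set $H\subseteq E$, and a destination for every grain. A grain of $v$ is either *kept* by a box of size at most $S$ containing $v$, or sent to a common *pool*. We require:

- **(P1)** For each component of $(V,H)$, the boxes anchored in it keep an integer amount in total.
- **(P2)** At most 12 edges of $H$ leave any box.

By (P1), the total $p$ in the pool is an integer. Let $\operatorname{in}(Q)$ be the total of the grains from $Q$ that are not kept by a proper descendant of $Q$. A box of size at most $S$ is *marked* if it keeps a grain or if $\operatorname{in}(Q)>2$. The *cost* of the plan is

$$\Phi=|H|+\sum_{Q\text{ marked}}s(Q)+m\max(p-1,0).$$

**Step 2: Islands.** Add up the contributions to the pool column by column from the left. For $i=1,\dots,p-1$, the first column where the sum reaches $i$ is a *break column*.

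Regard each marked box, edge of $H$ and break column as a rectangle, and enlarge any side shorter than 3 to length 3 within the grid. While two rectangles overlap or touch, even at a corner, replace them by their bounding rectangle. The resulting rectangles are the *islands*. If one of them spans all columns, take the whole grid as the only island instead.

An island is *tall* if it spans all rows, and *short* otherwise. A *slab* is a maximal range of columns meeting no tall island. Its *sea* is the set of its cells outside all islands.

A box is *framed* if it is marked, is a child of a marked box, or has size $S$. The *frames* of an island $R$ are the nonempty rectangles $Q\cap R$ with $Q$ framed. The *road cells* are the border cells of frames and the endpoints of edges of $H$. In particular, all border cells of an island are road cells.

**Step 3: Paths.** Fix an island. Set aside its top row. Then set aside its bottom row and left column as needed to make both dimensions even. Divide the rest into $2\times2$ *blocks*, and count each cell set aside with the nearest block.

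A block is a *road* block if it contains a road cell. Any other block is a *verge* block if one of its eight neighbors is a road block, and an *inner* block otherwise. Components of blocks always refer to shared sides. A *group* is a component of road blocks, a component of verge blocks, or a single inner block. The outer blocks of the island lie in one road group, the *root*.

Take a spanning tree of each group. In each group other than the root, choose a topmost block, its *head*, and join it to the block directly above. Each such link leads to a group that reaches strictly higher. We therefore obtain a spanning tree $T$ of the blocks, which we root at the top left block.

Start with the 4-cycle of each $2\times2$ block. For each edge of $T$, replace the two facing edges by the two edges between the blocks. This yields one cycle running around $T$. Insert the bottom row, if it was set aside, as two-cell detours. Now walk up the left column, if it was set aside, and along the top row, splicing in the cycle at the top edge of the top left block.

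The result is a Hamiltonian path of the island from a left corner to a right corner. For a short island, carry out the construction upside down if necessary, so that the first cell is vertically adjacent to the sea.

A *zone* is a component of road blocks (a *road zone*) or of non-road blocks (a *field*). Lemma 2 below shows that each zone is connected in $T$. The zones thus form a rooted tree in which road zones and fields alternate. Let $Z^\downarrow$ be the set of cells in a zone $Z$ and its descendants.

A *pocket* is a set $K^\downarrow$, where $K$ is a road zone other than the root. It corresponds to a subtree of $T$, so it is an interval of the path. The cells just before and just after it are adjacent, and both lie in the parent field.

**Step 4: Coloring.** We maintain a current color and its remaining *demand* $r$. Initially there is no color and $r=0$. A newly opened color has demand 1, and giving share to a color lowers its demand by that amount. We traverse a path by the following rules.

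- At a cell $v$, give $\nu(v)$ to the current color if $\nu(v)\le r$. Otherwise give it $r$, open a new color, and give the new color the rest. A cell is *pure* if all its share goes to one color.
- On reaching a pocket $P$, let $f=\{\nu(P)\}$. If $f\le r$ and the preceding cell is pure, *bypass* $P$: save the current color with demand $r-f$, set $r=f$, traverse $P$, and restore the saved color and demand. Otherwise just continue through $P$. In both cases the same rules apply inside $P$.

Process the tall islands and slabs from left to right. At a tall island, traverse its path. At a slab, open a new color if $r=0$, give the whole sea to the current color, and then bypass each short island of the slab as if it were a pocket. Lemma 4 shows that the demand always suffices for this.

**Step 5: Rounding.** Let $x_i(v)$ be the fraction of $\nu(v)$ given to color $i$. Using Lemma 5, assign each cell $v$ to one color with $x_i(v)>0$.

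**Theorem 2 (main result).** *There is an absolute constant $C$ with the following property. Let $G$ be a rectangular grid with nonnegative weights, not all zero, and let $k,L,U$ be such that (Partition) is feasible. Then Nested Striping runs in deterministic polynomial time and returns $k$ nonempty connected parts with*

$$L-w_{\max}<w(V_i)<U+w_{\max}\qquad(1\le i\le k)$$

*and at most $C\cdot\mathrm{OPT}$ cut edges.*

We have not optimized $C$; the proof gives $10^7$. It rests on five lemmas, of which the first and last are proved in Appendix A.

**Lemma 1.** *A feasible instance has a plan with $\Phi\le100\,\mathrm{OPT}$. A plan of minimum cost can be found in polynomial time.*

A *run* is a maximal horizontal sequence of consecutive inner blocks.

**Lemma 2.** *(a) Each zone is connected in $T$. (b) Restricted to the cells of a run $b_1,\dots,b_t$, the path visits one block after another, in the cyclic order $b_1,\dots,b_t$ or its reverse.*

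*Proof.* (a) A road zone is a single group. For a field $F$, it suffices to show that at most one of its groups links to a block outside $F$. Such a group $B$ is a verge group with a road block $b$ directly above its head.

Draw $F$ as a connected plane graph on the block centers, and let $\varphi$ be the face containing the center of $b$. The boundary of $\varphi$ is connected and contains the head of $B$. It contains no inner block, since the four faces around an inner block are unit squares. Hence it lies in $B$. If $\varphi$ were bounded, its boundary would contain a block higher than the head. So $B$ is the unique group containing the boundary of the unbounded face.

(b) A path in $T$ towards the root leaves each group through its head, so its inner blocks lie at strictly increasing heights. Therefore no $b_i$ is an ancestor of another, and their subtrees are disjoint intervals of the cycle.

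Let $T'$ be $T$ with these subtrees removed. Consider the plane graph formed by $T'$, the horizontal path $b_1\cdots b_t$, and the $t$ edges joining each $b_i$ to the block above it. Contract $T'$ and the horizontal path to one vertex each. This leaves $t$ parallel edges, whose cyclic orders at the two ends are mirror images. At $T'$, the order is that of the cycle around $T$. At the other end it is $b_1,\dots,b_t$, because all the edges leave upwards. ∎

Define the *load* of a field by

$$\lambda(F)=\nu(F)+\sum_{K\text{ child of }F}\{\nu(K^\downarrow)\}.$$

**Lemma 3.** *Every field has $\lambda(F)\le2$. The share of an island is congruent modulo 1 to its contribution to the pool.*

*Proof.* The blocks meeting a frame $W$ form a rectangle. Its border blocks are road blocks, so they lie in one road zone $K_W$, and its other blocks lie inside $W$. Any other zone meeting this rectangle avoids its border, and so lies inside $W$. Such a zone is not the root, and all its neighboring zones meet the rectangle too. Following parents and children gives:

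> $(*)$ If a zone $Z\ne K_W$ meets $W$, then $Z$ is a descendant of $K_W$, the zones strictly between them lie in $W$, and $Z^\downarrow\subseteq W$.

A box $Q$ that keeps a grain is itself a frame. Its anchor lies in $K_Q$, as does the anchor's whole component in $(V,H)$. So by (P1), for each road zone $K$, the boxes anchored in $K^\downarrow$ keep an integer amount. By $(*)$ these boxes lie in $K^\downarrow$, so their grains come from $K^\downarrow$. Say that the other grains from $K^\downarrow$ *escape* $K$. Their total is congruent to $\nu(K^\downarrow)$ modulo 1, and hence is at least $\{\nu(K^\downarrow)\}$. The grains that escape the root are exactly those sent to the pool. This proves the second claim.

Now fix a field $F$. Some box of size $S$ meets $F$, and contains it by $(*)$. Let $Q$ be the smallest framed box containing $F$. Then $F^\downarrow\subseteq Q$ and $s(Q)>1$. If $Q$ were marked, one of its children would be a framed box meeting $F$, and so containing it. Hence $Q$ is unmarked and $\operatorname{in}(Q)\le2$.

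Consider a grain that comes from $F$ or escapes a child of $F$. If it goes to the pool, it counts towards $\operatorname{in}(Q)$. Otherwise it is kept by a marked box $Q'$. By $(*)$, the road zone $K_{Q'}$ lies on the path from the grain's zone to the root. It is not below $F$, so it is a proper ancestor of $F$, and $(*)$ gives $F\subseteq Q'$. Thus $Q'$ is a proper ancestor of $Q$, and the grain again counts towards $\operatorname{in}(Q)$. Therefore $\lambda(F)\le\operatorname{in}(Q)\le2$. ∎

Call an edge *exposed* unless its ends are pure and have the same color. Only exposed edges can be cut in Step 5.

**Lemma 4.** *Step 4 is well defined and has the following properties.*

*(a) It opens exactly $k$ colors, and each receives share 1.*

*(b) If each cell $v$ is assigned to any color with $x_i(v)>0$, then each color class is connected or empty.*

*(c) If there are $\rho$ road cells, then at most $1136\rho$ edges are exposed.*

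*Proof.* **Demands.** After each cell or sea we have $0\le r<1$. By induction on nesting, passing a cell, sea, pocket or island lowers $r$ by its share modulo 1, whether or not it is bypassed. In particular, at the end of a bypassed pocket $P$, just before restoring, $r\equiv f-\nu(P)\equiv0$, so $r=0$.

Next we check that the demand suffices at a slab. Let $\alpha$ be the contribution to the pool from the columns left of the slab, and let $\beta-\alpha$ be the contribution from the slab. All grains of sea cells go to the pool. By Lemma 3, the slab consumes demand

$$\nu(\text{sea})+\sum_{R\text{ short, in the slab}}\{\nu(R)\}\le\beta-\alpha.$$

After the possible opening of a color, $0<r\le1$, and $\alpha+r$ is an integer, again by Lemma 3. If $\alpha+r<\beta$, this integer lies in $[1,p-1]$ and its break column lies in the slab. That is impossible, because break columns lie in tall islands. So $r\ge\beta-\alpha$.

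A color is thus abandoned only when its demand has been met. The total share is $k$, so the final demand is 0, and (a) follows.

**Contiguity.** Each sea is nonempty and connected. Indeed, a short island does not span all rows. Nor does it span all columns of its slab, since it would then touch a tall island or span the grid. The ring of slab cells around it therefore lacks at most one horizontal and one vertical side. This ring is connected and lies in the sea, so any path in the slab can be diverted around the island.

Treat each sea as one pure cell. Give every cell except the very first a *predecessor*, normally the previous cell on its island's path. There are four exceptions:

- For the cell after a bypassed pocket, use the cell before that pocket.
- For the first cell of a short island, use the sea of its slab.
- For the first cell of a tall island, use the sea on its left.
- For a sea, use the last cell of the tall island on its left.

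Each cell is adjacent to its predecessor. The color that is current on arrival at a cell is the one that was current on leaving its predecessor. No bypass follows an impure cell, so an impure cell is the predecessor of at most one cell.

The cells with $x_i>0$ therefore form a tree, rooted at the cell where color $i$ was opened. An impure cell other than the root is a leaf, since color $i$ ends there. An impure root has at most one child. Deleting any set of impure cells leaves this tree connected or empty, which proves (b).

**Exposed edges.** Fix a field $F$. The interval $F^\downarrow$ of the path is a sequence of *items*: cells of $F$ and pockets of children of $F$. Give a cell $v$ length $\nu(v)$ and a pocket $P$ length $\{\nu(P)\}$. Lay the items end to end in $[0,\lambda(F))\subseteq[0,2)$.

Call an item *special* if the demand on arrival is less than its length. At an item starting at position $t$, the demand is $\{r_0-t\}$, where $r_0$ is the demand on entering $F^\downarrow$. So the half-open interval of a special item contains a point congruent to $r_0$ modulo 1. Hence there are at most two special items.

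A cell that is not special is pure and leaves the current color unchanged. A pocket that is not special and follows such a cell is bypassed. Cutting at the special items therefore divides the cells of $F$, in path order, into at most five consecutive *classes*: at most two special cells, and at most three stretches that are each pure of one color. No edge within a class is exposed.

We count three kinds of edges. All remaining edges lie within a sea and are not exposed.

1. *Edges meeting a road or verge block.* There are at most $\rho$ road blocks, each with at most 12 cells. There are at most $8\rho$ verge blocks, each meeting 12 edges. This gives at most $48\rho+96\rho=144\rho$ edges.
2. *Edges between vertically adjacent inner blocks.* These blocks are joined in $T$, so the edges lie on the path. At most four of them per field join different classes.
3. *Edges within a run.* List the cells of the run cyclically in path order. The class changes at most five times, and the cells at these changes lie in at most ten blocks. By Lemma 2(b), every other block lies in a single class, and two adjacent such blocks lie in the same class. So at most $10\cdot12=120$ edges per run are exposed.

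Every field contains a verge block, and every run has one immediately to its left. There are thus at most $8\rho$ fields and $8\rho$ runs. The total is at most $144\rho+124\cdot8\rho=1136\rho$. ∎

**Lemma 5.** *Let $k\le N$ and $\gamma=1/(2N^2)$. Suppose $x_i(v)\ge0$, $\sum_{i=1}^k x_i(v)=1$ for all $v$, and $\sum_vx_i(v)\ge1$ for all $i$. In polynomial time one can assign each cell $v$ to a color with $x_i(v)>0$ so that every class $V_i$ is nonempty and*

$$\Big|w(V_i)-\sum_vx_i(v)w(v)\Big|\le(1-\gamma)w_{\max}.$$

*Proof of Theorem 2.* Let $m\ge3$. Steps 1 and 5 take polynomial time by Lemmas 1 and 5, and the other steps clearly do. Lemma 4(a) gives $\sum_vx_i(v)\nu(v)=1$. Since $\nu\le1$, Lemma 5 applies, and by Lemma 4(b) it yields $k$ nonempty connected parts.

Multiply (1) by $x_i(v)$ and sum over $v$. This shows that $\sum_vx_i(v)w(v)$ lies within distance

$$UN^2/M\le w_{\max}/(4N^2)<\gamma w_{\max}$$

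of $[L,U]$. Lemma 5 now gives the stated balance.

It remains to count road cells. The heights and widths of the initial rectangles in Step 2 sum to at most $6\Phi$. Merging does not increase this sum, and passing to the whole grid at most doubles it. In an $h\times\ell$ island we have $h\le S$, so the borders of the frames of size $S$ lie in at most four rows and $2(\ell/S+2)$ columns. They contain at most $6(h+\ell)$ cells. A marked box $Q$ and its children contribute at most $8s(Q)$ road cells, and $H$ contributes at most $2|H|$. Hence $\rho\le72\Phi+8\Phi=80\Phi$. By Lemmas 1 and 4(c), the cut is at most

$$1136\cdot80\cdot100\cdot\mathrm{OPT}\le10^7\,\mathrm{OPT}.$$

If $m\le2$, take $\nu$ from Step 1, color along the column-by-column snake with no pockets, and apply Step 5. Balance follows as above. The parts are intervals of the snake, so the cut is at most $(m+1)(k-1)\le3\,\mathrm{OPT}$. ∎

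### 3.3 Extensions and Limits

The case studies of [13] use hexagonal cells. An $m\times n$ hexagonal grid is a rectangular grid with some diagonal edges added.

**Corollary 3.** *Theorem 2 holds with constant $3C$ for any graph $G'$ obtained from a rectangular grid $G$ by adding edges between diagonally adjacent cells, with contiguity and cuts measured in $G'$.*

*Proof.* Run the algorithm on $G$. The proof of Lemma 1 uses contiguity only to know that each part meets an interval of rows and an interval of columns. This holds for parts connected in $G'$. So the output cuts at most $C\cdot\mathrm{OPT}(G')$ edges of $G$. A $2\times2$ square with a cut diagonal has at least two cut sides, and each edge of $G$ lies in at most two such squares. Hence the diagonals at most triple the cut. ∎

**Proposition 4.** *Unless P = NP, no polynomial-time algorithm finds $k$ connected parts with $L-w_{\max}/3<w(V_i)<U+w_{\max}/3$ on all feasible instances, regardless of the cut.*

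*Proof.* It is NP-hard to decide whether a given set $X$ of grid cells can be partitioned into connected triples [2, Section 6]. Assume that 3 divides $|X|$. Give weight 1 to the cells of $X$ and weight 3 to the other cells of its bounding rectangle. Set $L=U=3$ and $k=w(V)/3$. This instance is feasible exactly when $X$ has such a partition. The stated tolerance forces every part to have weight 3, so checking the output would decide the problem. ∎

## 4 Conclusion

On rectangular grids, contiguity, balance to within one cell and a constant-factor cut can be achieved together for every feasible choice of weights and bounds. The result is theoretical. Both the constant and the exponent of the running time are large, and we report no experiments. We leave open whether the factor for general weights can be made small, or even $1+\varepsilon$.

## A Omitted Proofs

### Proof of Theorem 1

**Lower bound.** Suppose part $i$ of an optimal partition meets $h_i$ rows and $\ell_i$ columns. A row or column meeting $j$ parts contains at least $j-1$ cut edges. Hence

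$$\mathrm{OPT}\ge\sum_i(h_i+\ell_i)-m-n,\qquad\text{where } h_i\ell_i\ge|V_i|. \tag{2}$$

Write $s^2=b+\theta$ with $b=\lfloor s^2\rfloor$, and let $q=\lceil2\sqrt b\rceil\ge2$. Every part has $h_i+\ell_i\ge q$. If $q^2\ge4(b+1)$, then $q\ge2s$. Otherwise the $\theta k$ parts of size $b+1$ have $h_i+\ell_i\ge q+1$, and $(q+\theta)^2\ge4b+4\theta$. Either way, the average of $h_i+\ell_i$ is at least $2s$. With $y=n/s\ge x$ we have $k=xy$, and so

$$\mathrm{OPT}\ge2ks-m-n=s(2xy-x-y)\ge2ks(1-1/x). \tag{3}$$

**Upper bound.** In a strip of height $h$, at most $h+1$ edges join a prefix of the path to the rest of the strip. So with one strip the cut is at most $(k-1)(m+1)$. With strips of odd height $h$, where $|s-h|\le1$, it is at most

$$N/h+k(h+1)=k\big(2s+1+(s-h)^2/h\big). \tag{4}$$

When $x\ge3$, the second claim follows from (3) and (4). For the factor 2 there are four cases.

1. *One strip, $x\le1$.* Here $h_i\le m\le\sqrt{|V_i|}$, so $h_i+\ell_i\ge m+|V_i|/m$. By (2), $\mathrm{OPT}\ge(k-1)m$, which suffices.

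2. *One strip, $x>1$.* We have
$$(x+1)(2xy-x-y)-2x(xy-1)=(x-1)(y-x)\ge0.$$
So (3) gives $\mathrm{OPT}\ge2m(k-1)/(x+1)$. The ratio is at most $(x+1)(m+1)/(2m)\le2$.

3. *Several strips, with $m\le6$ or $s\le2.8$.* Connected parts leave at least $N-k$ edges uncut, so the cut is at most $N+k-m-n$. By (3) and $m+n\le2ks/x$, it suffices that $s+1/s+2/x\le4$. Recall that $s\ge1$ and $x>(3m-1)/(m+1)$. If $m=2$, then $x>5/3$ and $s<1.2$. If $3\le m\le6$, then $x>2$ and $s<2.5$. If $m\ge7$, then $x>2.5$ and $s\le2.8$. The inequality holds each time.

4. *Several strips, with $m\ge7$ and $s>2.8$.* Now $x>2.5$, so $\mathrm{OPT}\ge1.2ks$. By (4), it suffices that $1+(s-h)^2/h\le0.4s$. The left side is at most $13/12$ for $s\le3.5$, and at most $4/3$ for $s>3.5$. ∎

### Proof of Lemma 1

Fix an optimal partition $V_1,\dots,V_k$ and write $\delta_i=\delta(V_i)$.

**Shares.** For $v\in V_i$, let $\nu^*(v)=w(v)/w(V_i)$, or $1/|V_i|$ if $w(V_i)=0$. Then $L\nu^*\le w\le U\nu^*$. Round the numbers $1/M+(1-|V_i|/M)\nu^*(v)$ up or down to multiples of $1/M$, preserving their sum 1 on each part. The result $\nu$ satisfies $|\nu-\nu^*|\le N/M$, so it is a share vector.

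**Destinations.** Let $V_i$ have an $h_i\times\ell_i$ bounding rectangle. The part meets every row and column of this rectangle. Each such grid row or column that it does not contain entirely contributes an edge to $\delta_i$.

Call $V_i$ *small* if $\max(h_i,\ell_i)<m$, and *large* otherwise. A small part has $\delta_i\ge h_i+\ell_i$. A large part has $\delta_i\ge m$, unless it contains both a full row and a full column. At most one part does so. If there are large parts, designate one as *exceptional* so that all other large parts have $\delta_i\ge m$.

Send all grains of large parts to the pool, so that $p$ is the number of large parts. For a small part, let $s_i$ be the least power of two with $s_i\ge\max(h_i,\ell_i)$. Then $s_i\le S$ and $s_i\le2\delta_i$. Each grain of the part is kept by the box of size $s_i$ containing its cell.

**Edges.** Let $H_0$ consist of the edges along the borders of the bounding rectangles of the small parts. It does not depend on the shift, and $|H_0|\le2\sum_{\text{small}}\delta_i$.

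An *interface* is the set of grid edges between two children of one box. For each interface meeting $H_0$, retain just one of its $H_0$-edges. Add the two paths that run along its two sides from its first $H_0$-edge to its last. Call the union of the retained edges and added paths $H_1$. Cells connected in $H_0$ remain connected in $H_1$.

Choose the shift uniformly at random. Consider two $H_0$-edges that cross the same grid line and are consecutive along it, at distance $g$. If they lie in one interface, they account for $2g$ added edges. This requires the coordinate of the line to be divisible by the least power of two exceeding $g$. That power is at most $D$, so the probability is below $1/g$. Thus $\mathbb E|H_1|\le3|H_0|$, and we fix a shift with $|H_1|\le3|H_0|$.

The bounding rectangle of a small part meets at most four boxes of size $s_i$. Obtain $H$ from $H_1$ by adding the edges along the borders of all these boxes.

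For (P1), suppose the rectangle meets several such boxes. Then each contains a corner of the rectangle, so the rectangle's border meets the border of each. Their anchors therefore lie in one component of $H$. In all cases, the whole share 1 of a small part is anchored in one component, which gives (P1).

For (P2), fix a box $Q$. The edges leaving one side of $Q$ belong to one interface, so at most four retained edges leave $Q$. Every other edge of $H$ runs along an extreme row or column of some box $Q'$. If it leaves $Q$, then $Q\subset Q'$, and that row or column is extreme in $Q$ as well. There are at most eight such edges.

**Cost.** A box with $\operatorname{in}(Q)>2$ receives more than 1 from parts that are not exceptional. Charge each such part $s(Q)$ times its contribution to $\operatorname{in}(Q)$. Summed over all sizes, a small part is charged at most $2s_i$, and a large part at most $2S\le4m$.

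In total, a small part pays $6\delta_i$ for $H_1$, $16s_i$ for box borders, $4s_i$ for the boxes keeping its grains, and the charge $2s_i$. This is at most $50\delta_i$. A large part that is not exceptional pays $m$ for the pool and the charge $4m$, which is at most $5\delta_i$. Hence $\Phi\le50\sum_i\delta_i=100\,\mathrm{OPT}$.

**Algorithm.** Condition (P1) holds exactly when $H$ carries a flow with values in $(\frac1M\mathbb Z)/\mathbb Z$ whose net outflow at each cell equals, modulo 1, the amount kept by the boxes anchored there. For one direction, sum over a component. For the other, route along a spanning forest.

For each shift, we run a dynamic program up the quadtree. A state of a box $Q$ specifies:

- the at most 12 edges of $H$ leaving $Q$, with their flow values;
- the total $\nu(Q)$;
- the amount $\operatorname{out}(Q)$ from $Q$ that is kept neither by $Q$ nor by its descendants;
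- the amount $z$, modulo 1, kept by proper ancestors of $Q$ anchored in $Q$. These ancestors all have the same anchor as $Q$.

There are $N^{O(1)}$ states. For each we store the least possible cost of the edges inside $Q$ and of the marked boxes in its subtree, subject to (1), (P2) and flow conservation within $Q$.

At a leaf $v$ we have $\operatorname{in}(Q)=\nu(v)$. At any other box we enumerate the states of its at most four children, and $\operatorname{in}(Q)$ is the sum of their outputs. In both cases $Q$ keeps $d=\operatorname{in}(Q)-\operatorname{out}(Q)$. We require $d\ge0$, and $d=0$ if $s(Q)>S$. These values determine whether $Q$ is marked.

At a leaf, we check the constraints on $\nu(v)$ and that the net outflow is $z+d$ modulo 1. At any other box, we check that the shares add up and that the states agree on common edges. The child containing the anchor must have residue $z+d$, and the other children residue 0. We add the children's costs, the number of chosen edges between them, and $s(Q)$ if $Q$ is marked.

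At the root we require $\nu(Q)=k$ and $z=0$, and add $m\max(\operatorname{out}(Q)-1,0)$. Any consistent choice of these amounts is realized by assigning grains from the leaves upwards. Minimizing over the $D<2n$ shifts gives a cheapest plan in polynomial time. ∎

### Proof of Lemma 5

We follow [4, 16], adding the margin $\gamma$. Order the cells $v_1,\dots,v_N$ by nonincreasing weight. Build a network with a unit supply at each cell and, for each color $i$, a chain

$$(i,1)\to\cdots\to(i,N)\to\text{sink}.$$

Add an arc from $v_t$ to $(i,t)$ whenever $x_i(v_t)>0$. Then $x$ defines a flow in which the chain arc leaving $(i,t)$ carries $p_{it}=\sum_{j\le t}x_i(v_j)$.

By integrality of flows, this flow is the mean of a random integral flow carrying $\lfloor p_{it}\rfloor$ or $\lceil p_{it}\rceil$ on each chain arc. On one arc, the deviation from $p_{it}$ exceeds $1-\gamma$ in absolute value with probability less than $\gamma$. There are at most $N^2$ chain arcs, so some integral flow has all deviations $|e_{it}|\le1-\gamma$. We find one by a flow computation with the integer bounds $\lceil p_{it}-1+\gamma\rceil$ and $\lfloor p_{it}+1-\gamma\rfloor$.

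This flow assigns each cell to an allowed color. Each class is nonempty because $p_{iN}\ge1$. With $w(v_{N+1})=0$, summation by parts gives

$$\Big|w(V_i)-\sum_vx_i(v)w(v)\Big|=\Big|\sum_{t=1}^N\big(w(v_t)-w(v_{t+1})\big)e_{it}\Big|\le(1-\gamma)w_{\max}.\qquad∎$$
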